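# The cost of embedding uncertainty in optimizing sums of low-dimensional functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model aggregation methods for high-dimensional Bayesian optimization describe the objective by a sum of low-dimensional functions, each on its own linear embedding. We study what it costs not to know these embeddings. The objective is a sum of $J$ functions of smoothness $s$, each depending on $k$ unknown linear forms, on a convex body in $\mathbb R^d$. No separation or non-degeneracy is assumed. Our rates count function evaluations, are for fixed $d,k,J,s$, and hold up to subpolynomial factors. We construct a non-adaptive design on which every model of this form that fits the data is uniformly accurate, whatever embeddings it uses. On any polytope, the minimax cost of finding an $\epsilon$-optimal point at noise level $\sigma\ge0$ is $(1+\sigma^2/\epsilon^2)\epsilon^{-k/s}$, as for a single known embedding. On a general convex body, $k$ is replaced by at most $\max\{k,(d+k-2)/2\}$, and the ball attains this value. Cumulative regret behaves differently. On any polytope, with positive noise and with $J$ and $d$ above explicit thresholds, the minimax regret is $n^{(2s+k)/(3s+k)}$. Explore-then-commit is then optimal, and for Matérn classes the rate is polynomially worse than with known embeddings.

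## 1 Introduction

Hyperparameter tuning, controller design and simulation optimization all require minimizing an expensive function of many variables. Formally, we consider

$$\min_{x\in\mathcal X} f(x),\qquad y(x)=f(x)+\xi(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a convex body and the noise $\xi$ may be heteroscedastic. Only $y$ is observed, and only at points of $\mathcal X$. Bayesian optimization (BO) needs structural assumptions when $d$ is large. In this study, the assumption is

$$f(x)=\sum_{j=1}^J g_j(A_jx),\qquad A_j\in\mathbb R^{k\times d},\tag{2}$$

where both the profiles $g_j$ and the embeddings $A_j$ are unknown.

### 1.1 Motivation

Wang et al. (2022) point out that an embedding obtained from limited data is uncertain, and that ignoring this can mislead the search. Their algorithm, MamBO, fits Gaussian process submodels on several embeddings and predicts with a weighted sum. Its predictor therefore has the form (2). The same form contains the two usual assumptions of high-dimensional BO: low effective dimension ($J=1$) and additivity (each $A_j$ selects coordinates).

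The analysis of MamBO gives an asymptotic prediction bound proportional to the distortion of the embeddings, and a convergence statement without a rate. This leaves two questions. Can an aggregated model be made uniformly accurate at the $k$-dimensional rate? Is there any part of the cost of embedding uncertainty that no algorithm can avoid?

### 1.2 Related Work

One stream of work uses a single embedding. It may be random (Wang et al., 2016; Nayebi et al., 2019; Qian et al., 2026), or it may be estimated from gradient information (Fornasier et al., 2012; Djolonga et al., 2013; Tyagi et al., 2016). Estimation requires the gradients to span the active subspace in a quantitative sense. Dey et al. (2026) obtain optimal regret in a contextual version, under monotonicity and subspace identifiability conditions. Without such conditions, recovering one ridge function ($J=k=1$) suffers from the curse of dimensionality on the ball (Mayer et al., 2015) and on the cube (Doerr and Mayer, 2021). Our lower bounds for these two domains adapt their idea of hiding the function in a cap.

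A second stream uses sums (Kandasamy et al., 2015; Li et al., 2016). Recovery of sums of ridge functions from queries was studied by Buhmann and Pinkus (1999) and, under independence and non-degeneracy conditions, by Fornasier et al. (2021).

The closest result we know is that of Goldenshluger and Lepski (2009). They obtain low-dimensional uniform estimation rates for additive multi-index functions with independent directions, in Gaussian white noise observed on a neighborhood of the region of interest. In (1), evaluations outside $\mathcal X$ are unavailable, and this restriction can change the exponent. Moreover, their method averages many observations, which does not give the optimal number of evaluations when the noise is small or absent.

We borrow several tools. Annihilating a sum of ridge functions by commuting operators is classical (Diaconis and Shahshahani, 1984). Our volume estimate is a barrier version of the argument of Dudley (1974). Lemma 2 uses the greedy argument of Frieze and Kannan (1999), with a decomposition by magnitude of the kind used for restricted isometries (Haviv and Regev, 2017). The conflict between informative and cheap evaluations behind Theorem 3 appears for sparse linear bandits in Hao et al. (2020).

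### 1.3 Illustration and Contributions

**Example 1.** Let $\mathcal X=[-1,1]^d$, let $\psi$ be a smooth bump at $0$, and let $f(x)=-h^s\psi\big((x_1+\dots+x_d-d)/(h\sqrt d)\big)$. Here $J=k=1$. However, $f$ vanishes outside a corner of volume $O(h^d)$, so a uniform random design needs order $h^{-d}$ points to notice it.

Sums add two further difficulties. The terms of $g(a^Tx)-g(b^Tx)$ nearly cancel when $a$ is close to $b$, so the embeddings cannot always be estimated. In addition, stacking the $A_j$ into one embedding gives only a $Jk$-dimensional rate.

For fixed $d,k,J,s$ and up to subpolynomial factors, our contributions are as follows.

1. We construct one design that controls the uniform norm of all smooth sums (2), simultaneously for all embeddings (Theorem 1). On a polytope it has $h^{-k-o(1)}$ points at resolution $h$.
2. We determine the minimax cost of (1) on polytopes and on the ball, for every $J$, smoothness and noise level. No convex body has a worse exponent than the ball (Theorem 2).
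3. We determine the minimax cumulative regret on polytopes, for positive noise and for $J,d$ above explicit thresholds (Theorem 3). Here embedding uncertainty changes the exponent.

We also let $d$ grow with $k,J,s$ fixed. For small $\epsilon$, the prefactor is $2^d$ up to powers of $d$ on the cube. It is polynomial on the simplex and the $\ell_1$ ball (Theorem 4).

Section 2 gives the background, Section 3 the method and Section 4 the rates. Section 5 concludes. The proofs of the theorems and lemmas are in the appendix.

## 2 Background

### 2.1 Sums of Embedded Functions

Fix $1\le k\le d$, $J\ge1$ and $s>0$, and put $r=\lfloor s\rfloor+1$. We write $|\cdot|$ for the Euclidean norm, $\|F\|_S=\sup_S|F|$, and $\Delta_wg(u)=g(u+w)-g(u)$.

**Definition 1.** A *$J$-sum* is a function $F=\sum_{j=1}^Jg_j\circ A_j$, given together with this representation, where the $g_j:\mathbb R^k\to\mathbb R$ are continuous and $\|A_j\|_{\rm op}\le1$. Its roughness at scale $h$ is

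$$\omega_h(F)=\sum_{j=1}^J\ \sup_{u\in\mathbb R^k,\ |w|\le h}|\Delta_w^rg_j(u)|.$$

The difference of two $J$-sums is a $2J$-sum, and their roughnesses add.

**Assumption 1.** The objective belongs to the set $\mathcal F$ of $J$-sums with profiles in a known class $\mathcal G$ of continuous functions $\mathbb R^k\to[-1,1]$, where:

- (a) $|\Delta^r_wg(u)|\le K|w|^s$ for all $g\in\mathcal G$, all $u$ and all $|w|\le1$;
- (b) for each $\psi\in C_c^\infty(\mathbb R^k)$ there is $c_\psi>0$ such that $\lambda\psi((\cdot-u)/t)\in\mathcal G$ for all $u$, $0<t\le1$ and $|\lambda|\le c_\psi t^s$.

Examples are the unit Hölder ball of order $s$ and the unit ball of the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn kernel of smoothness $s$. The latter space is $H^{s+k/2}(\mathbb R^k)$, so (a) follows from Cauchy–Schwarz in the Fourier domain and (b) from scaling.

**Assumption 2.** Given the past and the current input, the noise is centered and $\sigma$-sub-Gaussian, for a known $\sigma\ge0$.

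### 2.2 Performance Criteria

Algorithms may be adaptive and randomized. Let $n^*(\epsilon)$ be the smallest number of evaluations with which some algorithm returns $\hat x\in\mathcal X$ satisfying $f(\hat x)-\min_{\mathcal X}f\le\epsilon$ with probability at least $3/4$, in every problem allowed by Assumptions 1–2. Let $R^*(n)$ be the minimax value, over the same problems, of the cumulative regret $\mathbb E\sum_{t\le n}(f(x_t)-\min_{\mathcal X}f)$.

Unless stated otherwise, constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\mathcal X,k,J,s,\mathcal G$. They never depend on the embeddings. Subpolynomial factors are written as powers of

$$\Lambda(h)=\exp\sqrt{\log(1/h)}=h^{-o(1)}.$$

### 2.3 Geometry of the Search Space

Place the origin in the interior of $\mathcal X$. The *depth* of $x$ is $\delta(x)=\max\{t\le1:x\in(1-t)\mathcal X\}$. It is concave, Lipschitz, and comparable to the distance from $x$ to the boundary. Let $\mathcal X_h=\{\delta\ge h\}$.

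Every convex body has a self-concordant barrier $\Psi$ with some parameter $\vartheta\ge1$ (Nesterov and Nemirovskii, 1994). We fix one. For a polytope defined by affine inequalities $\ell_i\ge0$, we take $\Psi=-\sum_i\log\ell_i$. Put $H(x)=\nabla^2\Psi(x)\succ0$ and $E(x)=\{v:v^TH(x)v\le1\}$. We use three standard facts (Nesterov, 2004, Sections 4.1–4.2):

- (B1) $x+E(x)\subset\mathcal X$, and $\frac14H(x)\preceq H(x+v)\preceq4H(x)$ for $v\in\frac12E(x)$.
- (B2) If $x\pm v\in\mathcal X$, then $v\in3\vartheta E(x)$.
- (B3) $|\nabla\Psi(x)^Tv|\le\sqrt\vartheta$ for $v\in E(x)$.

Let $a_1(x)\ge\dots\ge a_d(x)$ be the semi-axes of $E(x)$. These facts give

$$a_1(x)\lesssim1,\qquad a_d(x)\asymp\delta(x),\qquad|\nabla\Psi(x)|\lesssim1/\delta(x).\tag{3}$$

## 3 Model Aggregation on a Universal Design

### 3.1 Overview

We do not try to identify the embeddings. Instead, we choose the design so that two models which agree on it must agree everywhere. All models that fit the data are then accurate, and so is every weighted average of them.

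### 3.2 The Design

Define

$$\kappa(x)=\frac1{a_k(x)\cdots a_{d-1}(x)},\qquad N(h)=h^{-k}\int_{\mathcal X_{h/2}}\kappa(x)\,dx,\qquad D=\max\Big\{k,\frac{d+k-2}2\Big\},$$

with $\kappa=1$ if $k=d$. Let $\mu_h$ be the probability measure on $\mathcal X_{h/2}$ with density proportional to $\kappa$.

**Theorem 1.** *There are $C,h_0>0$ such that the following holds for $h\le h_0$. Let $S$ consist of $m\ge\Lambda(h)^CN(h)$ independent draws from $\mu_h$. With probability at least $1-h$, simultaneously for all $J$-sums $F$,*

$$\|F\|_{\mathcal X}\le\Lambda(h)^C\big(\|F\|_S+\omega_h(F)\big).\tag{4}$$

*Moreover, $N(h)\lesssim h^{-D}\log(1/h)$ for every convex body, and $N(h)\lesssim h^{-k}\log^d(1/h)$ for every polytope.*

The proof has two steps. The first bounds a $J$-sum by its averages over a family of ellipsoids that does not depend on the embeddings. Put

$$\gamma=1/\sqrt{\log(1/h)},\qquad W(x)=\max\{\delta(x),h\}^\gamma,$$

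so that $\Lambda(h)^{-1}\le W\le1$. Inner products and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to $\mu_h$.

**Lemma 1.** *There are $C,C_1\ge1$ such that, for small $h$, there is a family $\Phi$ of at most $h^{-C}$ functions with $\|\phi\|_1\le1$ and $\|\phi\|_\infty\le\Lambda(h)^CN(h)$ for which every $J$-sum satisfies*

$$\|WF\|_{\mathcal X}\le C_1\Big(\max_{\phi\in\Phi}|\langle WF,\phi\rangle|+\omega_h(F)\Big).$$

The second step passes from averages to sample points.

**Lemma 2.** *Let $C_1,M\ge1$, let $L\ge1$ be an integer, and put $t_i=(12C_1)^{-i}$. Let $\Phi$ be a finite family with $\|\phi\|_1\le1$ and $\|\phi\|_\infty\le M$. Let $\mathcal H$ be a family of continuous functions with $\|G\|_{\mathcal X}=1$ such that*

$$\|G-G'\|_{\mathcal X}\le C_1\Big(\max_{\phi\in\Phi}|\langle G-G',\phi\rangle|+2t_{L+1}\Big)\quad\text{for }G\in\mathcal H,\ G'\in\mathcal H\cup\{0\}.\tag{5}$$

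*Let $S$ consist of $m\ge4M(2C_1M)^{1/L}t_{L+1}^{-2}\log(2|\Phi|+1)$ independent draws from $\mu_h$. Then $\|G\|_S>t_{L+1}$ for all $G\in\mathcal H$, except with probability at most $L\log_2(8C_1M)\,e^{-m/(8C_1M)}$.*

### 3.3 The Aggregated Model

**Algorithm 1** (inputs: resolution $h$ and failure probability $\alpha$).

1. *Design.* Fix a set $S$ satisfying (4) for all $2J$-sums. By Theorem 1, one exists with at most $\lceil\Lambda(h)^CN(h)\rceil$ points.
2. *Allocation.* Evaluate each point of $S$ with $\max\{1,\lceil2\sigma^2h^{-2s}\log(2|S|/\alpha)\rceil\}$ replications. Let $\bar y$ denote the sample means.
3. *Screening.* Call a model $f'\in\mathcal F$ consistent if $\|f'-\bar y\|_S\le2h^s$.
4. *Aggregation.* Let $\hat f$ be any convex combination of consistent models, or $0$ if there are none.
5. Return a minimizer $\hat x$ of $\hat f$ on $\mathcal X$.

With probability at least $1-\alpha$ we have $\|f-\bar y\|_S\le h^s$. On this event $f$ is consistent. Every consistent $f'$ has $\|f'-f\|_S\le3h^s$ and $\omega_h(f'-f)\le2JKh^s$. Hence (4) gives, for any aggregation weights,

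$$\|\hat f-f\|_{\mathcal X}\le(3+2JK)\Lambda(h)^Ch^s,\qquad f(\hat x)-\min_{\mathcal X}f\le2\|\hat f-f\|_{\mathcal X}.\tag{6}$$

*Remark 1.* Steps 3 and 5 involve nonconvex searches. Our results concern the number of evaluations, and we make no claim about running time.

## 4 Convergence Analysis

Assumptions 1–2 hold throughout this section.

**Theorem 2.** *There are $c,C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $\sigma\ge0$,*

$$c\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\epsilon^{-e/s}\ \le\ n^*(\epsilon)\ \le\ \Lambda(\epsilon)^C\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\epsilon^{-e/s},$$

*where $e=k$ if $\mathcal X$ is a polytope and $e=D$ if $\mathcal X$ is the Euclidean unit ball. The upper bound with $e=D$ holds on every convex body. The upper bounds are attained by Algorithm 1, which also gives $\|\hat f-f\|_{\mathcal X}\le\epsilon/2$ with probability at least $3/4$.*

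The lower bound with $e=k$ holds even for one summand with a known embedding. On a polytope, therefore, neither the number of summands nor the uncertainty in their embeddings affects the exponent. Adaptive sampling cannot improve it either.

The answer changes when the quality of every evaluated point counts.

**Theorem 3.** *Let $\mathcal X$ be a polytope, fix $\sigma>0$, and put $q=3+\lceil2\max\{s,2\}\rceil$. Suppose that $d\ge q+k-1$. Suppose also that $J\ge q^2+1$, or that $J\ge2$ and $k\ge q$. Then, for large $n$ and with constants that also depend on $\sigma$,*

$$c\,n^{\frac{2s+k}{3s+k}}\ \le\ R^*(n)\ \le\ \Lambda(1/n)^C\,n^{\frac{2s+k}{3s+k}}.$$

*The upper bound is attained by running Algorithm 1 and then repeating $\hat x$. The lower bound holds on every convex body, even if all embeddings but one are known.*

*Remark 2.* Suppose that $\mathcal G$ is the Matérn ball and all embeddings are known. Then $f$ has norm at most $\sqrt J$ in the RKHS of the sum of the embedded kernels. Information gain is subadditive over kernels, so it is $\tilde O(n^{k/(2s+k)})$ (Vakili et al., 2021; see also Janz et al., 2026). The algorithm of Li and Scarlett (2022) then has regret $\tilde O(n^{(s+k)/(2s+k)})$. Thus one unknown embedding can cost a power of $n$. For $s=k=1$, the exponent rises from $2/3$ to $3/4$.

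Finally, we make the dependence on $d$ explicit.

**Theorem 4.** *Let $d>2Jk$ and put $B=(1+\sigma^2/\epsilon^2)\epsilon^{-k/s}$. The following hold with $c,C,\epsilon_0$ independent of $d$ and $\sigma$.*

*(a) On $[-1,1]^d$, for $\epsilon\le\epsilon_0d^{-s/2}$,*

$$c\,d^{-1/2}\,2^dB\le n^*(\epsilon)\le\Lambda(\epsilon)^Cd^{2Jk+1}\,2^dB.$$

*(b) On the regular simplex with unit edges and on the unit $\ell_1$ ball, $n^*(\epsilon)\le\Lambda(\epsilon)^Cd^{2Jk+2}B$ for $\epsilon\le\epsilon_0$.*

## 5 Conclusions

For sums of low-dimensional functions on a fixed polytope, a suitable design removes the effect of embedding uncertainty on the exponents for prediction and for the final solution. The uncertainty still has unavoidable costs: a factor exponential in $d$ on the cube, a larger exponent on the ball when $d>k+2$, and a larger regret exponent in the range of Theorem 3.

Several questions remain. We do not know whether the subpolynomial factors can be made logarithmic at all noise levels, or whether consistent models can be found efficiently. The regret exponent for sums below the thresholds of Theorem 3, and on curved domains, is also not settled here.

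## Appendix A. Proof of Lemma 1

We may assume that each $A_j$ has orthonormal rows. Indeed, choose $\tilde A_j\in\mathbb R^{k\times d}$ with orthonormal rows whose row space contains that of $A_j$, and use the profile $u\mapsto g_j(A_j\tilde A_j^Tu)$. This does not increase $\omega:=\omega_h(F)$.

### A.1 Test functions

Put $\Gamma=2rJ\cdot2^{(r+rJ+2)/\gamma}$, so that $\Gamma\le\Lambda(h)^C$. For a small constant $c_0$, let $\mathcal U$ be the family of ellipsoids $U\subset\mathcal X_{h/2}$ with all semi-axes at least $c_0h$ and

$$\operatorname{vol}(U)\min_U\kappa\ge c_0h^k/\Gamma.$$

Let $p=\kappa/(h^kN(h))$ be the density of $\mu_h$, and define

$$\phi_U=\frac{\min_UW}{W}\cdot\frac{\mathbf 1_U}{p\,\operatorname{vol}(U)}.$$

Then $\|\phi_U\|_1\le1$ and $\|\phi_U\|_\infty\le\Gamma N(h)/c_0$. Also, $\langle WF,\phi_U\rangle$ equals $\min_UW$ times the Lebesgue average of $F$ over $U$. Put $\tau=\sup_{U\in\mathcal U}|\langle WF,\phi_U\rangle|$.

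### A.2 Deep and shallow indices

Fix $x\in\mathcal X_h$, and write $\delta,H,E,a_i$ for their values at $x$. Call $j$ *deep* if some $z_j\in\mathcal X$ has $A_jz_j=A_jx$ and $\delta(z_j)\ge\Gamma\delta$. Otherwise call $j$ *shallow*, and put

$$U_j=\{v:v^THv+h^{-2}|A_jv|^2\le1\}\subset E.$$

By (3), all semi-axes of $U_j$ are $\gtrsim h$. We claim that

$$\operatorname{vol}(U_j)\,\kappa(x)\gtrsim h^k/\Gamma.\tag{7}$$

Let $b_1\ge\dots\ge b_k$ be the singular values of $A_jH^{-1/2}$, so that $b_i\le a_i$. We first show that $b_k\lesssim\Gamma\delta$. This follows from (3) if $\Gamma\delta\ge1$. Otherwise, shallowness gives $A_jx\notin(1-\Gamma\delta)A_j\mathcal X$. By separation, some unit vector $\nu\in\mathbb R^k$ satisfies

$$\nu^TA_jx>(1-\Gamma\delta)\max_{y\in\mathcal X}\nu^TA_jy.$$

Since $x+E\subset\mathcal X$, we obtain $b_k\le\max_{v\in E}\nu^TA_jv\lesssim\Gamma\delta$.

Using $a_i\gtrsim\delta\ge h$, we now have

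$$\frac1{\operatorname{vol}(U_j)}\asymp\frac{\prod_{i\le k}(1+b_i^2/h^2)^{1/2}}{a_1\cdots a_d}\lesssim\frac{a_1\cdots a_{k-1}\,\Gamma\delta}{h^k\,a_1\cdots a_d}\asymp\Gamma h^{-k}\kappa(x).$$

This proves (7).

### A.3 The difference identity

For deep $j$, put $w_j=(z_j-x)/(2rJ)$. For shallow $j$, put $w_j=V_j/(2rJ)$, where the $V_j$ are independent and uniform on $U_j$. In both cases $|A_jw_j|\le h$. Difference operators commute, so on the $j$th summand we may apply $\Delta^r_{w_j}$ first. This gives

$$|\Delta_{w_1}^r\cdots\Delta_{w_J}^rF(x)|\le2^{rJ}\omega.$$

For $\mathbf i\in\{0,\dots,r\}^J$, put $y_{\mathbf i}=x+\sum_ji_jw_j$. Expanding the product and taking expectations yields

$$|F(x)|\le2^{rJ}\Big(\omega+\max_{\mathbf i\ne0}|\mathbb EF(y_{\mathbf i})|\Big).\tag{8}$$

Each $y_{\mathbf i}$ lies in $\mathcal X$. It is a convex combination of $x$ and the points $z_j$ or $x+V_j$, in which the latter have weights $i_j/(2rJ)$. There are two cases for $\mathbf i\ne0$.

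*Case 1: $i_j>0$ for some deep $j$.* Concavity gives $\delta(y_{\mathbf i})\ge\Gamma\delta/(2rJ)$. Therefore

$$W(x)|F(y_{\mathbf i})|\le(2rJ/\Gamma)^\gamma\|WF\|_{\mathcal X}=2^{-r-rJ-2}\|WF\|_{\mathcal X}.$$

*Case 2: $i_j=0$ for all deep $j$.* Choose $j$ with $i_j>0$, and condition on the other $V_l$. Then $y_{\mathbf i}$ is uniform on a translate $U$ of $\frac{i_j}{2rJ}U_j$, and $U\subset x+\frac12E$. On this set the depth is at least $\delta/2$ by concavity, and $\kappa\asymp\kappa(x)$ by (B1). Thus (7) shows that $U\in\mathcal U$ when $c_0$ is small enough. Since $W(x)\le2\min_UW$, we get $W(x)|\mathbb EF(y_{\mathbf i})|\le2\tau$.

Substituting both cases into (8) gives

$$\|WF\|_{\mathcal X_h}\le2^{rJ}(\omega+2\tau)+2^{-r-2}\|WF\|_{\mathcal X}.\tag{9}$$

### A.4 The boundary layer

Let $\delta(x)<h$ and $w=-hx$. For $h\le1/r$, the points $x+iw$ with $1\le i\le r$ lie in $\mathcal X_h$. For an integer $l\ge\max_{\mathcal X}|y|$, the operator $\Delta_w^r$ is a sum of $l^r$ translates of $\Delta^r_{w/l}$. Hence $|\Delta_w^rF(x)|\lesssim\omega$.

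As $W$ takes its minimum value at $x$, it follows that

$$\|WF\|_{\mathcal X}\le2^r\|WF\|_{\mathcal X_h}+C\omega.$$

Together with (9), this gives $\|WF\|_{\mathcal X}\lesssim\tau+\omega$.

### A.5 A finite subfamily

Describe each $U\in\mathcal U$ by its center and the positive definite matrix that maps the unit ball onto its centered copy. These parameters lie in a bounded set. They therefore have an $h^2$-net $\mathcal U_0\subset\mathcal U$ of size at most $h^{-C}$.

Suppose that the parameters of $U$ and $U_0$ are within $h^2$. Their semi-axes are at least $c_0h$, so their symmetric difference has relative volume $O(h)$. Also, $\min_UW/\min_{U_0}W=1+O(h)$, because $\delta$ is Lipschitz. Hence $\|\phi_U-\phi_{U_0}\|_1\lesssim h$. With $\Phi=\{\phi_U:U\in\mathcal U_0\}$,

$$\tau\le\max_{\phi\in\Phi}|\langle WF,\phi\rangle|+Ch\|WF\|_{\mathcal X}.$$

For small $h$, the last term can be absorbed in the conclusion of A.4. ∎

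## Appendix B. Proof of Lemma 2

We give each $G\in\mathcal H$ a label, in such a way that there are few labels and functions with the same label are close.

**Choosing a level.** Let $p_i=\mu_h(|G|>t_i)$. Taking $G'=0$ in (5) gives

$$1\le C_1(t_1+Mp_1+2t_{L+1})\le\tfrac14+C_1Mp_1,$$

so $p_1\ge1/(2C_1M)$. Put $\rho=(2C_1M)^{1/L}$. Since $p_{L+1}\le1$, some $i\in\{1,\dots,L\}$ has $p_{i+1}\le\rho p_i$. Let $a$ be the power of two with $a\le p_i<2a$. Then $a>1/(4C_1M)$, and there are at most $L\log_2(8C_1M)$ possible pairs $(i,a)$.

**Encoding.** Put $t=t_{i+1}$ and $G_+=G\,\mathbf 1\{|G|>t\}$, so that $\|G_+\|_2^2\le2\rho a$. Start with $Q=0$. While some $\phi\in\Phi$ has $|\langle G_+-Q,\phi\rangle|>t$, add $\pm(t/M)\phi$ to $Q$, using the sign of this inner product.

Since $\|\phi\|_2^2\le M$, each step reduces $\|G_+-Q\|_2^2$ by at least $t^2/M$. The process therefore stops within $2\rho aM/t^2$ steps. At that point $|\langle G-Q,\phi\rangle|\le2t$ for all $\phi\in\Phi$.

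Label $G$ by $(i,a,Q)$. For given $(i,a)$, the condition on $m$ bounds the number of labels by

$$(2|\Phi|+1)^{2\rho aM/t^2}\le e^{ma/2}.$$

If $G$ and $G'$ share a label, (5) gives $\|G-G'\|_{\mathcal X}\le6C_1t=t_i/2$.

**Sampling.** Before drawing $S$, fix one representative $G'$ of each label that occurs. The sample misses $\{|G'|>t_i\}$ with probability at most $e^{-ma}$. By a union bound, it meets all these sets except with the stated probability. In that event, every $G\in\mathcal H$ has $\|G\|_S>t_i/2\ge t_{L+1}$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Bounds on $N(h)$

For $0<t\le1$, the map $x\mapsto x+t\nabla\Psi(x)$ is injective, being the gradient of a strictly convex function. By (3), it sends $\mathcal X_t$ into a ball whose radius does not depend on $t$. A change of variables gives

$$\int_{\mathcal X_t}\prod_{i=1}^d\big(1+t/a_i^2\big)\,dx\lesssim1.$$

On the layer $t\le\delta\le2t$, the factor with $i=d$ is $\gtrsim1/t$. Each factor with $k\le i<d$ is at least $\sqrt t/a_i$, and the others are at least one. Hence the integral of $\kappa$ over this layer is $\lesssim t^{1-(d-k)/2}$. Summing over $t=h/2,h,2h,\dots$ gives $N(h)\lesssim h^{-D}\log(1/h)$.

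For a polytope, (3) and the Cauchy–Binet formula give

$$\kappa\lesssim\sqrt{\det H}\le\sum_{|I|=d}\frac{|\det(\nabla\ell_i)_{i\in I}|}{\prod_{i\in I}\ell_i}.$$

On $\mathcal X_{h/2}$ we have $h\lesssim\ell_i\lesssim1$. In the coordinates $(\ell_i)_{i\in I}$, each nonzero term integrates to $O(\log^d(1/h))$.

### C.2 Proof of (4)

Apply Lemma 1 with $2J$ in place of $J$, and let $M=\Lambda(h)^CN(h)$ be its bound on $\|\phi\|_\infty$. Since $\kappa\gtrsim1$, we have $M\ge1$ for small $h$. By C.1, $\log M\lesssim\log(1/h)$. Take $L=\lceil\sqrt{\log(1/h)}\rceil$ and

$$\mathcal H=\{WF:\ F\text{ is a }J\text{-sum},\ \|WF\|_{\mathcal X}=1,\ \omega_h(F)\le t_{L+1}\}.$$

Lemma 1 gives (5). Each of $(2C_1M)^{1/L}$, $t_{L+1}^{-2}$ and $\log(2|\Phi|+1)$ is at most a constant power of $\Lambda(h)$. For large enough $C'$, Lemma 2 thus applies to every $m\ge\Lambda(h)^{C'}N(h)$, with failure probability at most $h$.

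On the resulting event, a $J$-sum with $\|WF\|_{\mathcal X}=1$ has either $\omega_h(F)>t_{L+1}$ or $\|F\|_S\ge\|WF\|_S>t_{L+1}$. By homogeneity, every $J$-sum satisfies

$$\|F\|_{\mathcal X}\le\Lambda(h)\|WF\|_{\mathcal X}\le\Lambda(h)\,t_{L+1}^{-1}\big(\|F\|_S+\omega_h(F)\big).\qquad∎$$

## Appendix D. Proof of Theorem 2

### D.1 Upper bounds

Take $h=\epsilon^{1/s}\Lambda(\epsilon)^{-C'}$. For small $\epsilon$ we have $\log(1/h)\le(2/s)\log(1/\epsilon)$. A large constant $C'$ therefore makes the first bound in (6) at most $\epsilon/2$. By Theorem 1, the number of evaluations is at most

$$\Lambda(\epsilon)^C(1+\sigma^2/\epsilon^2)\,\epsilon^{-e/s}\log(2/\alpha),\tag{10}$$

with $e=k$ for polytopes and $e=D$ in general. Now take $\alpha=1/4$.

### D.2 Hiding a bump

Use independent $\mathcal N(0,\sigma^2)$ noise. Fix $\psi\in C_c^\infty(\mathbb R^k)$ supported in the open unit ball, with $0\le\psi\le1=\psi(0)$. In all lower bounds we set $h=(2\epsilon/c_\psi)^{1/s}$. For $\|A\|_{\rm op}\le1$ and $u\in A\mathcal X$, define

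$$T=\{x\in\mathcal X:|Ax-u|<h\},\qquad b_T(x)=-2\epsilon\,\psi\big((Ax-u)/h\big).$$

By Assumption 1(b), $b_T$ is an allowed summand. It vanishes outside $T$ and has minimum $-2\epsilon$.

Let $P_0$ and $P_T$ be the laws of an algorithm with $n$ evaluations under objectives $f_0$ and $f_0+b_T$. Let $n_T$ count its evaluations in $T$. The two runs can be coupled until the first such evaluation. For $\sigma>0$, the chain rule also gives $\mathrm{KL}(P_0,P_T)\le2\epsilon^2E_0n_T/\sigma^2$. With Pinsker's inequality,

$$\mathrm{TV}(P_0,P_T)\le E_0n_T,\qquad\sigma^2\,\mathrm{TV}(P_0,P_T)^2\le\epsilon^2E_0n_T.\tag{11}$$

Now let $f_0=0$. Suppose that $(A,u)$ is random, with $\mathbb P(x\in T)\le\pi\le1/8$ for every fixed $x\in\mathcal X$. A successful algorithm has $P_T(\hat x\in T)\ge3/4$, whereas $P_0(\hat x\in T)$ has average at most $1/8$. So the average total variation distance exceeds $1/2$.

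The average of $E_0n_T$ is at most $n\pi$. By (11), $n\pi\ge1/2$ and $n\pi\ge\sigma^2/(4\epsilon^2)$. Therefore

$$n^*(\epsilon)\ge\frac{1+\sigma^2/\epsilon^2}{8\pi}.\tag{12}$$

### D.3 Choice of the random bump

On any convex body, fix $A$ with orthonormal rows and draw $u$ uniformly from a ball in $A\mathcal X$. Then we may take $\pi\lesssim h^k$.

On the unit ball, let $A$ consist of the first $k$ rows of a uniformly random orthogonal matrix, and let $u=(1,0,\dots,0)$. If $x\in T$, then $|x|>1-h$, and hence $\big|Ax/|x|-u\big|<2h$. Thus $\mathbb P(x\in T)$ is at most the probability that a uniform point $\zeta$ on the unit sphere satisfies

$$\zeta_1>1-2h,\qquad|(\zeta_2,\dots,\zeta_k)|<2h,\qquad|(\zeta_{k+1},\dots,\zeta_d)|<2\sqrt h,$$

where the third condition follows from the first. This probability is $O(h^{k-1+(d-k)/2})=O(h^{(d+k-2)/2})$. Using the better of the two constructions in (12) gives the exponent $D$. ∎

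## Appendix E. Proof of Theorem 3

### E.1 Upper bound

Use (10) with $e=k$, $\epsilon=n^{-s/(3s+k)}$ and $\alpha=1/n$. The exploration takes at most $\Lambda(1/n)^Cn^{(2s+k)/(3s+k)}$ evaluations, each with regret at most $2J$. The remaining evaluations have total expected regret at most $n\epsilon+2J$.

### E.2 A sum that is minimal on a sphere

Choose $\varrho>0$ such that $\mathcal X$ contains the centered ball of radius $2\varrho$. Let $x'$ denote the first $q$ coordinates of $x$, and $x''$ the next $k-1$. Put

$$f_0(x)=c_1\big(|x'|^2-\varrho^2\big)^2.$$

If $k\ge q$, this is a single summand. In general, the identity

$$12x_i^2x_j^2=(x_i+x_j)^4+(x_i-x_j)^4-2x_i^4-2x_j^4$$

writes $f_0$ as a sum of $q^2$ univariate polynomials in the forms $x_i$ and $(x_i\pm x_j)/\sqrt2$, $i<j$. Cut the profiles off smoothly outside a large ball. By Assumption 1(b), they lie in $\mathcal G$ when $c_1$ is small. Under either condition on $J$, both $f_0$ and $f_0+b_T$ then belong to $\mathcal F$.

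Draw $\theta$ uniformly from the unit sphere of $\mathbb R^q$. Independently, draw $u''$ uniformly from the ball of radius $\varrho$ in $\mathbb R^{k-1}$. Define $T$ and $b_T$ as in D.2, with

$$Ax=(\theta^Tx',x''),\qquad u=(\varrho,u'').$$

At $(\varrho\theta,u'',0)\in\mathcal X$, the function $f_0+b_T$ equals $-2\epsilon$. Outside $T$ it is nonnegative, so each evaluation there has regret at least $2\epsilon$.

### E.3 Informative evaluations are costly

We claim that, for $h\le\min\{1,\varrho/2\}$ and every $x\in\mathcal X$,

$$\mathbb P(x\in T)\lesssim h^k\big(f_0(x)+\epsilon\big).\tag{13}$$

The event requires $|x''-u''|<h$, which has probability $O(h^{k-1})$. Independently, it requires $|\theta^Tx'-\varrho|<h$, which is impossible unless $|x'|>\varrho/2$.

In that case put $\lambda=\big||x'|-\varrho\big|$. The variable $t=\theta^Tx'/|x'|$ has density proportional to $(1-t^2)^{(q-3)/2}$. It must lie in an interval of length $O(h)$ on which $1-t\lesssim\lambda+h$. Since $(q-3)/2\ge\max\{s,2\}$ and $\lambda$ is bounded, this has probability

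$$\lesssim h(\lambda+h)^{(q-3)/2}\lesssim h(\lambda^2+h^s)\lesssim h\big(f_0(x)+\epsilon\big).$$

This proves (13).

### E.4 Lower bound

Let $\epsilon=c_2n^{-s/(3s+k)}$. If an algorithm has regret at least $n\epsilon$ under $f_0$, we are done. Otherwise, since $\min f_0=0$, summing (13) over its evaluations shows that the average of $E_0n_T$ is at most $Ch^kn\epsilon$. This is at most $n/4$ for large $n$.

By (11), the average of $\mathrm{TV}(P_0,P_T)^2$ is at most $Cn\epsilon^{3+k/s}/\sigma^2$. This is at most $1/16$ when $c_2$ is small. Since

$$E_Tn_T\le E_0n_T+n\,\mathrm{TV}(P_0,P_T),$$

the average of $E_Tn_T$ is at most $n/2$. The average regret under $f_0+b_T$ is therefore at least $2\epsilon\cdot n/2=c_2n^{(2s+k)/(3s+k)}$. ∎

## Appendix F. Proof of Theorem 4

### F.1 Upper bounds

Put $l=2Jk$. A $2J$-sum $F$ depends on $x$ only through $Ax$, where $A\in\mathbb R^{l\times d}$ stacks its embeddings. An extreme point of $\{y\in\mathcal X:Ay=Ax\}$ lies in a face of $\mathcal X$ of dimension at most $l$. Otherwise, it could be moved in both directions within its face along a vector of $\ker A$. Thus $\|F\|_{\mathcal X}$ is attained on an $l$-dimensional face.

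For each of the three domains, all such faces are congruent to one $l$-dimensional polytope that does not depend on $d$. In isometric coordinates, the restriction of $F$ to a face is a $2J$-sum with no larger roughness. Place a copy of the design from Theorem 1 on every face. The union satisfies (4) with constants independent of $d$.

The cube has $\binom dl2^{d-l}$ such faces, and the other two domains have $O(d^{l+1})$. In each case $\log|S|\lesssim d\log(1/\epsilon)$. The argument of D.1 now gives the stated bounds.

### F.2 Lower bound on the cube

Put $d'=d-k+1$, and choose $\epsilon_0$ so that the $h$ of D.2 satisfies $h\le1/(32\sqrt d)$. Draw $v$ uniformly from $\{\pm1\}^{d'}$, and set

$$Ax=\Big(\frac1{\sqrt{d'}}\sum_{i\le d'}v_ix_i,\ x_{d'+1},\dots,x_d\Big).$$

Independently, draw $u_1$ uniformly from $[\sqrt{d'}-1/(2\sqrt{d'}),\sqrt{d'}]$ and $u_2,\dots,u_k$ uniformly from $[-1,1]$. Then $u\in A\mathcal X$.

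If $x\in T$, then $\sum_{i\le d'}(1-v_ix_i)<1$. This forces $v_i=\operatorname{sign}(x_i)$ for every $i\le d'$. Hence

$$\mathbb P(x\in T)\le2^{-d'}\cdot4\sqrt{d'}\,h\cdot h^{k-1}\le\tfrac18.$$

Applying (12) with $\pi=4\sqrt{d'}\,2^{-d'}h^k$ gives $n^*(\epsilon)\ge c\,d^{-1/2}2^dB$. ∎
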